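\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{coro}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}

\newcommand{\C}{{\mathbb C}}
\newcommand{\R}{{\mathbb R}}
\newcommand{\bA}{{\bf A}}
\newcommand{\bD}{{\bf D}}
\newcommand{\bG}{{\bf G}}
\newcommand{\bH}{{\bf H}}
\newcommand{\ba}{{\bf a}}
\newcommand{\bb}{{\bf b}}
\newcommand{\bc}{{\bf c}}
\newcommand{\be}{{\bf e}}
\newcommand{\bu}{{\bf u}}
\newcommand{\bv}{{\bf v}}
\newcommand{\bx}{{\bf x}}
\newcommand{\bz}{{\bf z}}
\newcommand{\cA}{{\cal A}}
\newcommand{\cI}{{\cal I}}
\newcommand{\cJ}{{\cal J}}
\newcommand{\cK}{{\cal K}}
\newcommand{\cP}{{\cal P}}
\newcommand{\cS}{{\cal S}}
\newcommand{\cT}{{\cal T}}
\newcommand{\cX}{{\cal X}}
\newcommand{\cY}{{\cal Y}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}

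\title{Sharp Conditions for Stable Recovery of Sparse Magnitudes from Phaseless Measurements}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Every $k$-sparse signal $\bx\in\C^n$ is known to be determined, up to global phase, by $4k-2$ generic phaseless measurements. We ask how far this number can be lowered if the matrix $\bA$ is designed and only the magnitudes of the entries of $\bx$ are wanted. For all $2\le k\le n$, we show that $\min(n,4k-4)$ measurements are necessary and sufficient for $|\bx|^2$ to be a Lipschitz function of $|\bA\bx|^2$. The lower bound holds for every complex matrix. The matching matrix is real, and it also recovers the powers of partially coherent signals, whose $k$ active entries have an arbitrary covariance. For these signals and $n\ge 2^{64k^3}$, we show that $4k-4$ measurements are necessary even to identify the support, with no stability requirement. Generic complex matrices need at least $k^2$ measurements for that task.
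\end{abstract}

\section{Introduction}\label{sec:intro}

Let $\bx\in\C^n$ be $k$-sparse, meaning that at most $k$ of its entries are non-zero, and let $\bA\in\C^{m\times n}$. Absolute values and squares of vectors are taken entry by entry. A phaseless detector records the intensities
\begin{equation}\label{model}
{\bf y}=|\bA\bx|^2 .
\end{equation}

Without sparsity, $4n-2$ generic measurements determine every signal up to global phase \cite{BCE}, and so do $4n-4$ when $n\ge2$ \cite{CEHV}. Non-embedding theorems for projective spaces show that $4n-O(\log n)$ are necessary \cite{HMW}. The exact minimum is delicate: in $\C^4$ it is eleven \cite{Vinzant,HK}.

For $k$-sparse signals, Ak\c{c}akaya and Tarokh \cite{AT} and Wang and Xu \cite{WX} showed that $4k-2$ generic complex measurements suffice, and that $2k$ is the exact number in the real case when $k<n$. Wang and Xu conjectured that $4k-2$ is minimal. Ak\c{c}akaya and Tarokh suggested that the methods of \cite{CEHV} might lower it, and they asked for necessary conditions over $\C$.

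The two complex bounds in \cite{AT} have different origins. The dimension count that gives $4k-2$ is carried out there for two signals with \emph{disjoint} supports. The optimality of the constant $4$ is inherited from the non-sparse problem, so it concerns two signals on the \emph{same} support. That lower bound is entirely about the phases of $\bx$, because $k$ measurements give the magnitudes on a known support. It therefore leaves open whether the constant $4$ is needed to find out which entries are active and how strong they are.

This weaker task is of independent interest. It is the goal in phaseless beam alignment, where a randomized design with $O(k^2)$ measurements is given in \cite{Li}. Approximate support recovery from noisy Gaussian measurements is studied in \cite{TS}. Stable recovery of the whole signal is possible from $O(k\log(n/k))$ Gaussian measurements \cite{XX}, and structured covariance matrices are recovered from quadratic measurements in \cite{CCG}. For recovering the magnitudes of every $k$-sparse complex signal with one matrix, the best published sufficient number we know is $4k-2$. The best necessary number we know is $\min(n,2k)$, which holds already for linear measurements.

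In this note we close this gap for Lipschitz stable recovery: the exact number is $\min(n,4k-4)$ for $k\ge2$. Neither of the two configurations above is responsible for it. Indeed, a designed matrix with $2k$ rows separates all signals with disjoint supports. The obstruction comes from supports that share exactly \emph{one} index.

Section \ref{sec:results} states the results and Section \ref{sec:proof} proves them. The main lower bound applies the Borsuk--Ulam theorem to the second-order behavior of the measurements near a $1$-sparse signal. The construction is a Cauchy matrix with two additional rows. Section \ref{sec:conc} discusses the scope of the results and what remains open.

\section{Problem Statement and Main Results}\label{sec:results}

We say that $\bA$ \emph{stably recovers $k$-sparse magnitudes} if there is a constant $C$ such that
\begin{equation}\label{stable}
\big\|\,|\bx|^2-|\bz|^2\big\|\le C\,\big\|\,|\bA\bx|^2-|\bA\bz|^2\big\|
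\end{equation}
for all $k$-sparse $\bx,\bz\in\C^n$. The constant may depend on $\bA$, $n$ and $k$ in any way. Thus (\ref{stable}) asks only that the error in the powers $|x_i|^2$ be at most proportional to the error in the intensities. The phases of the entries need not be recovered.

Our lower bound applies to any sufficiently smooth detector placed after a linear compression.

\begin{thm}\label{thm:lower}
Let $k\ge2$. Let ${\bf B}\in\C^{d\times n}$ have linearly dependent columns, let $h:\C^d\to\R^m$ be of class $C^3$ in the real sense, and put $\Psi(\bx)=h({\bf B}\bx)$. If $m\le4k-5$, there are constants $c,C>0$ and bounded families of $k$-sparse vectors $\bx_\epsilon,\bz_\epsilon\in\C^n$ such that, for all small $\epsilon>0$,
\begin{equation}\label{bad}
\big\|\,|\bx_\epsilon|^2-|\bz_\epsilon|^2\big\|\ge c\,\epsilon^2
\qquad\text{and}\qquad
\|\Psi(\bx_\epsilon)-\Psi(\bz_\epsilon)\|\le C\epsilon^3 .
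\end{equation}
\end{thm}

The matching construction works for a larger class of signals. If the detector averages (\ref{model}) over a fluctuating signal, it records
$$\cA(\bG)=\diag(\bA\bG\bA^*),\qquad \bG={\mathbb E}[\bx\bx^*].$$
The \emph{support} of a positive semidefinite $n\times n$ matrix $\bG$ is $\{i:G_{ii}>0\}$. We call $\bG$ a \emph{$k$-sparse covariance} if its support has at most $k$ elements. Its rank is unrestricted, so it describes a partially coherent signal. The coherent model (\ref{model}) is the case $\bG=\bx\bx^*$.

\begin{thm}\label{thm:upper}
Let $2\le k\le n$. For $R>1$ put $f_i=R^{2^i}$, and define $\bA\in\R^{(4k-4)\times n}$ by
\begin{equation}\label{matrix}
a_{ri}=\frac1{r+i}\quad(1\le r\le4k-6),\qquad a_{4k-5,i}=f_i,\qquad a_{4k-4,i}=f_{n+1-i}.
\end{equation}
If $R$ is sufficiently large in terms of $n$ and $k$, there is a constant $C$ such that
$$\|\diag\bG-\diag\bH\|\le C\,\|\cA(\bG)-\cA(\bH)\|$$
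for all complex $k$-sparse covariances $\bG$ and $\bH$.
\end{thm}

The identity matrix also satisfies (\ref{stable}). A matrix with fewer than $n$ rows has dependent columns, so Theorem \ref{thm:lower} applies to it with $h=|\cdot|^2$. We obtain the exact number of measurements.

\begin{coro}\label{coro}
For $2\le k\le n$, a matrix in $\C^{m\times n}$ that stably recovers $k$-sparse magnitudes exists if and only if $m\ge\min(n,4k-4)$.
\end{coro}

By (\ref{bad}), fewer measurements cannot even give H\"older stability on bounded sets with an exponent above $2/3$. For partially coherent signals in high dimension, the lower bound needs no stability assumption and applies to the support alone.

\begin{thm}\label{thm:support}
Let $k\ge2$, $n\ge2^{64k^3}$ and $m\le4k-5$. For every $\bA\in\C^{m\times n}$ there are $k$-sparse covariances $\bG,\bH$ with different supports and $\cA(\bG)=\cA(\bH)$. If $\bA$ is real, they can be chosen real.
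\end{thm}

Together with Theorem \ref{thm:upper}, this shows that for such $n$ exactly $4k-4$ measurements are needed to identify the support of every $k$-sparse covariance, over either field.

The last statement compares these results with the setting of \cite{AT}. Here ``generic'' means outside a proper real algebraic subset of $\C^{m\times n}$.

\begin{prop}\label{prop}
Let $k\ge2$ and $n\ge2k$.
\begin{enumerate}
\item[(a)] If $m\le4k-3$ and $\bA$ is generic, then $|\bA\bx|=|\bA\bz|$ for two $k$-sparse vectors with different supports.
\item[(b)] If $m<k^2$ and $\bA$ is generic, then $\cA(\bG)=\cA(\bH)$ for two $k$-sparse covariances with different supports.
\item[(c)] The least $m$ for which some $\bA$ satisfies $|\bA\bx|\ne|\bA\bz|$ for all $k$-sparse $\bx,\bz$ with disjoint supports, not both zero, is $2k$.
\end{enumerate}
\end{prop}

\section{Proof of Main Results}\label{sec:proof}

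\subsection{Notation}

We write $[n]=\{1,\dots,n\}$, $\ba_i$ for column $i$ of $\bA$, $\be_i$ for the standard basis vectors, and $\circ$ for the entry-wise product. The space of vectors supported in $\cT\subset[n]$ is $\C^{\cT}$. The vector $\bv_{\cX}$ agrees with $\bv$ on $\cX$ and is zero elsewhere, and $\bD_{\cX\cY}$ is the block of $\bD$ with rows in $\cX$ and columns in $\cY$. Norms are Euclidean for vectors and Frobenius for matrices.

We use the Borsuk--Ulam theorem \cite{Matousek} in the following form: a continuous odd map from the unit sphere of a finite-dimensional real vector space to a real vector space of smaller dimension has a zero.

\subsection{Proof of the Lower Bound for Stable Recovery}

We prove Theorem \ref{thm:lower}. Choose a null vector of ${\bf B}$ with some entry, say entry $o$, equal to $1$. Taylor's theorem gives
\begin{equation}\label{taylor}
\Psi(\be_o+\bu)=\Psi(\be_o)+L(\bu)+Q(\bu)+O(\|\bu\|^3),
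\end{equation}
where $L:\C^n\to\R^m$ is real-linear and $Q$ is a homogeneous real quadratic map. Put
$$\bb=L(\be_o),\qquad E_{\cT}=L(\C^{\cT})\subset\R^m .$$
By the chain rule, $L$ vanishes on the null space of ${\bf B}$. Hence $\bb\in E_{[n]\setminus\{o\}}$. Let $\cS\subset[n]\setminus\{o\}$ be minimal under inclusion, and possibly empty, such that $\bb\in E_{\cS}$.

\subsubsection{The Case $|\cS|\le2k-2$}
Write $\bb=L(\bu)$ with $\bu\in\C^{\cS}$, and partition $\cS$ into sets $\cX,\cY$ of size at most $k-1$. The vectors
$$\bx_\epsilon=\be_o+\epsilon^2\bu_{\cX},\qquad \bz_\epsilon=(1+\epsilon^2)\be_o-\epsilon^2\bu_{\cY}$$
are $k$-sparse, and their powers at index $o$ differ by at least $2\epsilon^2$. By (\ref{taylor}),
$$\Psi(\bx_\epsilon)-\Psi(\bz_\epsilon)=\epsilon^2\big(L(\bu)-\bb\big)+O(\epsilon^4)=O(\epsilon^4).$$
This gives (\ref{bad}).

\subsubsection{The Case $|\cS|\ge2k-1$}
Fix $\cT\subset\cS$ with $|\cT|=2k-2$, and let $\rho=\dim E_{\cT}$. Since $\cS$ is minimal, $\bb\notin E_{\cT}$. The real vector spaces
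$$W=E_{\cT}+\R\bb,\qquad N=\{\bv\in\C^{\cT}:L(\bv)={\bf 0}\}$$
therefore have dimensions $\rho+1$ and $4k-4-\rho$.

Minimality also forces each coordinate of $N$ to lie on a real line. Suppose that, for some $i\in\cT$, the map $\bv\mapsto v_i$ sent $N$ onto $\C$. Then $E_{\{i\}}\subset E_{\cT\setminus\{i\}}$, and $i$ could be removed from $\cS$. So there are complex numbers $\theta_i$ of modulus one and real-linear functionals $s_i:N\to\R$ such that $v_i=\theta_is_i(\bv)$ for all $\bv\in N$ and $i\in\cT$. Define $\bv^+,\bv^-\in\C^{\cT}$ by
$$v_i^{\pm}=\theta_i\max\{\pm s_i(\bv),0\}.$$
These vectors have disjoint supports and depend continuously on $\bv$. They satisfy $\bv=\bv^+-\bv^-$ and $(-\bv)^{\pm}=\bv^{\mp}$.

We enforce sparsity with one additional equation, following the constraint method of \cite{BFZ}. Let $\mu(\bv)$ be the $k$-th largest entry of $|\bv^+|$ minus the $k$-th largest entry of $|\bv^-|$. As $|\cT|=2k-2$, at most one of these two numbers is non-zero. Hence $\mu(\bv)=0$ if and only if $\bv^+$ and $\bv^-$ are both $(k-1)$-sparse. The map
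$$N\to(\R^m/W)\times\R,\qquad \bv\mapsto\big(Q(\bv^+)-Q(\bv^-)+W,\ \mu(\bv)\big)$$
is continuous and odd. Its target has dimension
$$m-\rho\le4k-5-\rho<\dim N.$$
By the Borsuk--Ulam theorem it vanishes at a unit vector $\bv\in N$.

For this $\bv$ there are $\lambda\in\R$ and $\bu\in\C^{\cT}$ with
$$Q(\bv^+)-Q(\bv^-)=\lambda\bb-L(\bu).$$
There is also a partition of $\cT$ into sets $\cX,\cY$ of size $k-1$ that contain the supports of $\bv^+,\bv^-$ respectively. The vectors
$$\bx_\epsilon=\be_o+\epsilon\bv^++\epsilon^2\bu_{\cX},\qquad
\bz_\epsilon=(1+\lambda\epsilon^2)\be_o+\epsilon\bv^--\epsilon^2\bu_{\cY}$$
are $k$-sparse, and (\ref{taylor}) gives
$$\Psi(\bx_\epsilon)-\Psi(\bz_\epsilon)=\epsilon L(\bv)+\epsilon^2\big(L(\bu)-\lambda\bb+Q(\bv^+)-Q(\bv^-)\big)+O(\epsilon^3)=O(\epsilon^3).$$
At an index $i$ with $v_i\ne0$, one of the two vectors is zero and the other has power $\epsilon^2|v_i|^2+O(\epsilon^3)$. This gives (\ref{bad}) and proves Theorem \ref{thm:lower}. \hfill$\square$

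\subsection{Proof for the Construction}\label{sub:upper}

We prove Theorem \ref{thm:upper}. Let $\cI,\cJ\subset[n]$ be sets of size $k$ containing the supports of $\bG,\bH$, and put
$$\cT=\cI\cup\cJ,\qquad \cX=\cI\setminus\cJ,\qquad \cY=\cJ\setminus\cI,\qquad w=|\cI\cap\cJ|.$$
Since $\bA$ is real, the entry-wise real part $\bD=\re(\bG-\bH)$ has the same measurements and the same diagonal as $\bG-\bH$. It belongs to the closed cone $\cK$ of real symmetric matrices that vanish outside $\cT\times\cT$ and satisfy
$$\bD_{\cX\cX}\succeq0,\qquad \bD_{\cY\cY}\preceq0,\qquad \bD_{\cX\cY}={\bf 0}.$$
There are finitely many pairs $(\cI,\cJ)$. It is therefore enough to fix one pair and show that, for each large $R$, there is a constant $C$ with
\begin{equation}\label{goal}
\|\diag\bD\|\le C\,\|\cA(\bD)\|\qquad\text{for all }\bD\in\cK .
\end{equation}

Let $m_0=4k-6$. The first $m_0$ measurements are the values at $t=1,\dots,m_0$ of the rational function
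\begin{equation}\label{partial}
F(t)=\sum_{i,j\in\cT}\frac{D_{ij}}{(t+i)(t+j)}
=\sum_{i\in\cT}\bigg(\frac{D_{ii}}{(t+i)^2}+\frac{2}{t+i}\sum_{j\ne i}\frac{D_{ij}}{j-i}\bigg).
\end{equation}
The powers appear in the double poles, and all cross terms collapse into the simple poles. This is the property that makes entry-wise products of Reed--Solomon codes small \cite{MZ}. Such codes are used for linear sparse recovery in \cite{AT08}.

Let $\pi(t)=\prod_{i\in\cT}(t+i)$ and $Z(t)=\prod_{r=1}^{m_0}(r-t)$. Then $\pi^2F$ is a polynomial of degree at most $2|\cT|-2=4k-2w-2$. Division with remainder gives
\begin{equation}\label{division}
\pi^2F=Zg+\eta,\qquad \deg g\le4-2w,\qquad \deg\eta<m_0 .
\end{equation}
The polynomial $\eta$ interpolates the values $\pi(r)^2F(r)$ for $r\in[m_0]$. Its coefficients are thus linear functions of the first $m_0$ measurements. Comparing double poles in (\ref{partial}) and (\ref{division}), we get, for $i\in\cT$,
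\begin{equation}\label{double}
D_{ii}=\gamma_i\,g(-i)+\frac{\eta(-i)}{\pi'(-i)^2},\qquad \gamma_i=\frac{Z(-i)}{\pi'(-i)^2}>0 .
\end{equation}
If $\eta=0$ and $g(-i)=0$, comparing residues also gives
\begin{equation}\label{simple}
2\sum_{j\ne i}\frac{D_{ij}}{j-i}=\gamma_i\,g'(-i).
\end{equation}

\subsubsection{Overlap in at Least Two Indices}\label{sub:two}
If $w\ge3$, then $g=0$, and (\ref{goal}) follows from (\ref{double}).

If $w=2$ and $k\ge3$, then $g$ is constant and $\cX,\cY$ are non-empty. Apply (\ref{double}) at an index of $\cX$, where $D_{ii}\ge0$, and at an index of $\cY$, where $D_{ii}\le0$. This bounds $g$ from below and from above, so $|g|=O(\|\cA(\bD)\|)$. Again (\ref{goal}) follows from (\ref{double}).

If $w=k=2$, write $\cT=\{i,j\}$ with $i<j$. In the first three rows of $\bA$, the ratios $a_{rj}/a_{ri}$ are
$$\frac{i+1}{j+1}<\frac{i+2}{j+2}<1<\frac{f_j}{f_i}.$$
A binary quadratic form is determined linearly by its values at three pairwise non-parallel vectors, so (\ref{goal}) holds.

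\subsubsection{Reduction for Smaller Overlap}
For $w\le1$ we show that, when $R$ is large, no matrix of norm one in $\cK$ has zero measurements. Compactness of the unit sphere of $\cK$ then gives $\|\bD\|\le C\|\cA(\bD)\|$ on $\cK$, and hence (\ref{goal}).

Suppose instead that, along a sequence $R\to\infty$, there are $\bD^{(R)}\in\cK$ of norm one with zero measurements. Passing to a subsequence, let $\bD^{(R)}\to\bD\in\cK$, with $\|\bD\|=1$. From now on $g$ and $\eta$ refer to this limit. The first $m_0$ rows do not depend on $R$, so the first $m_0$ measurements of $\bD$ vanish and $\eta=0$.

Let $p=\min\cT$ and $q=\max\cT$. Divide measurement $4k-5$ of $\bD^{(R)}$ by $f_q^2$ and pass to the limit. This gives $D_{qq}=0$. The last measurement gives $D_{pp}=0$ in the same way. By (\ref{double}),
\begin{equation}\label{roots}
g(-p)=g(-q)=0 .
\end{equation}

\subsubsection{No Overlap}
If $w=0$, then $\bD$ is block diagonal with semidefinite blocks. Its rows $p$ and $q$ have zero diagonal entries, so they vanish. By (\ref{simple}), both roots in (\ref{roots}) are double. As $\deg g\le4$,
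$$g(t)=c\,(t+p)^2(t+q)^2$$
for some $c\in\R$. By (\ref{double}), the diagonal entries of $\bD$ are all non-negative or all non-positive. One of the two blocks is therefore zero.

Thus $\bD$ is semidefinite and supported on $k$ indices. Since its first $m_0$ measurements vanish, it annihilates the first $m_0$ rows of $\bA$. Restricted to these $k$ indices, the rows span $\R^k$, because $m_0\ge k$ and square Cauchy matrices are invertible. Hence $\bD={\bf 0}$, a contradiction.

\subsubsection{Overlap in One Index}
Let $\cI\cap\cJ=\{o\}$. Now $\deg g\le2$, so (\ref{roots}) gives
$$g(t)=-c\,(t+p)(t+q)$$
for some $c\in\R$. If $c=0$, the diagonal of $\bD$ vanishes, and so do $\bD_{\cX\cX}$ and $\bD_{\cY\cY}$. Then (\ref{simple}) gives $D_{io}=0$ for all $i\ne o$, so $\bD={\bf 0}$. Hence $c\ne0$. Negating all the matrices and exchanging $\cI$ with $\cJ$ if necessary, we assume $c>0$.

By (\ref{double}), $D_{ii}=c\gamma_i(i-p)(q-i)>0$ for all $i\in\cT\setminus\{p,q\}$. So $\cY\subset\{p,q\}$. Since $|\cY|=k-1$, this is already a contradiction when $k\ge4$. The remaining argument uses only $\cY\ne\emptyset$, and so covers $k=2,3$.

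Suppose $q\in\cY$. Since $D_{qq}=0$ and $\bD\in\cK$, the only entry in row $q$ that can be non-zero is $D_{qo}$. By (\ref{simple}),
$$\frac{2D_{qo}}{o-q}=c\gamma_q(q-p)>0,$$
so $D_{qo}<0$. Consider the equation $\sum_{i,j}f_if_jD^{(R)}_{ij}=0$. The terms with $i,j\in\cY$ have a non-positive sum, and the terms pairing $\cX$ with $\cY$ vanish. Apart from $(q,o)$ and $(o,q)$, every remaining term has $i,j<q$, and its modulus is at most $f_{q-1}^2=f_q$. Therefore
$$0\le f_q\big(2f_oD^{(R)}_{qo}+n^2\big).$$
This is false for large $R$, since $f_o\to\infty$ and $D^{(R)}_{qo}\to D_{qo}<0$.

If instead $p\in\cY$, then (\ref{simple}) gives $2D_{po}/(o-p)=-c\gamma_p(q-p)<0$, so $D_{po}<0$. The same estimate, applied to the last row of $\bA$, gives the contradiction. This proves Theorem \ref{thm:upper}. \hfill$\square$

\medskip
\textbf{Remark.} The large entries can be avoided at the cost of two measurements. For the matrix $a_{ri}=1/(r+i)$ with $4k-2$ rows, take $m_0=4k-2$ in (\ref{division}). Then $g=0$ if $w\ge1$, and $g$ is constant if $w=0$. The sign argument of Section \ref{sub:two} shows that this matrix satisfies the conclusion of Theorem \ref{thm:upper}.

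\subsection{Proof of the Lower Bound for Support Identification}

We prove Theorem \ref{thm:support}. If $\bA$ has a non-zero $2k$-sparse null vector, write it as $\bx-\bz$, where $\bx,\bz$ are $k$-sparse with disjoint supports, and take $\bG=\bx\bx^*$ and $\bH=\bz\bz^*$. We may therefore assume that any $2k$ columns are independent. Put $\ell=2k-2$.

\subsubsection{Choice of the Shared Index}
At least $n/2^m$ columns have their zero entries in the same positions. Let $o$ be the index of one of them, and let $\cP_0$ index the others. Entry-wise multiplication by $\overline{\ba}_o$ is injective on the span of these columns. Hence $\bb=|\ba_o|^2$ and any $\ell$ of the vectors $\bu_i=\overline{\ba}_o\circ\ba_i$, $i\in\cP_0$, are independent over $\C$.

For $|\theta_i|=1$, put $\bc_i=\re(\theta_i\bu_i)=(\theta_i\bu_i+\theta_i^{-1}\overline{\bu}_i)/2$. For distinct $i_1,\dots,i_\ell$, each maximal minor of $[\bb,\bc_{i_1},\dots,\bc_{i_\ell}]$ is a Laurent polynomial in the $\theta_i$. Its coefficient of $\theta_{i_1}\cdots\theta_{i_\ell}$ is $2^{-\ell}$ times the corresponding minor of $[\bb,\bu_{i_1},\dots,\bu_{i_\ell}]$. So, for almost every choice of the $\theta_i$, the vector $\bb$ and any $\ell$ of the $\bc_i$ are independent.

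Multiplying columns of $\bA$ by phases does not affect the claim, so we absorb $\theta_i$ into $\ba_i$. We now have
$$\bc_i=\re(\overline{\ba}_o\circ\ba_i),\qquad\text{and we put}\qquad \bb_i=|\ba_i|^2 .$$

\subsubsection{Choice of the Other Indices}
In this step we regard $\bb_i$ and $\bc_i$ as elements of $U=\R^m/\R\bb$, which has dimension $m-1\le2\ell-2$. Let
$$\phi_i=(\bc_i,\ \bc_i\otimes\bb_i)\in U\oplus(U\otimes U),\qquad K=4^\ell .$$
Start with $\cP=\cP_0$ and $\Lambda=U\oplus(U\otimes U)$, whose dimension is at most $16k^2$. Whenever a proper subspace of $\Lambda$ contains $\phi_i$ for at least $|\cP|/K$ indices $i\in\cP$, replace $\Lambda$ by that subspace and $\cP$ by those indices. The process stops after at most $16k^2$ steps, and then
$$|\cP|\ge|\cP_0|\,K^{-16k^2}\ge2^{64k^3-4k}\,2^{-64k^3+64k^2}\ge\ell .$$

Draw $i_1,\dots,i_\ell$ independently and uniformly from $\cP$. A non-zero multilinear map on $\Lambda^\ell$ vanishes at $(\phi_{i_1},\dots,\phi_{i_\ell})$ with probability at most $\ell/K$. To see this, substitute one argument at a time, as in the Schwartz--Zippel lemma \cite{Schwartz}. At each step, the values that make the remaining map identically zero form a proper subspace of $\Lambda$.

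For $\cS\subset[\ell]$, the exterior product
$$\omega_{\cS}=\bc_{i_1}\wedge\dots\wedge\bc_{i_\ell}\wedge\bigwedge_{s\in\cS}\bb_{i_s}$$
is the value of a multilinear map at $(\phi_{i_1},\dots,\phi_{i_\ell})$. The map uses the second component of argument $s$ if $s\in\cS$, and the first component otherwise. Sets of equal size give the same map up to sign and a permutation of the arguments. So whether the map vanishes identically on $\Lambda^\ell$ depends only on $|\cS|$. For $\cS=\emptyset$ it does not, because $|\cP|\ge\ell$.

Since $2^\ell\ell/K<1$, we can fix a tuple at which every one of these maps that is not identically zero is non-zero. As $\omega_\emptyset\ne0$, its indices are distinct. Call their set $\cT$. The quotient of $U$ by the span of $\{\bc_i:i\in\cT\}$ has dimension at most $\ell-2$. In this quotient, whether a subfamily of $(\bb_i)_{i\in\cT}$ is independent depends only on its size. Consequently any $\ell-2$ members of the family span the same subspace of the quotient as all $\ell$ members.

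\subsubsection{The Two Covariances}
Let $V$ be the space of all $\alpha\in\R^{\cT}$ for which there are real $\beta_i$ and $\lambda$ with
\begin{equation}\label{relation}
\sum_{i\in\cT}\alpha_i\bb_i+2\sum_{i\in\cT}\beta_i\bc_i+\lambda\bb={\bf 0}\quad\text{in }\R^m .
\end{equation}
By the previous step, any two coordinates of $\alpha\in V$ can be prescribed freely. So we can choose $\alpha',\alpha''\in V$ such that $\alpha'$ has no zero entry and all $2\times2$ minors of $[\alpha',\alpha'']$ are non-zero.

As $\tau$ goes from $0$ to $\pi$, each entry of $\alpha'\cos\tau+\alpha''\sin\tau$ changes sign once, and no two change sign together. The number of positive entries thus moves from some value $s$ to $\ell-s$ in steps of one. Hence some $\alpha\in V$ is positive on a set $\cX$ of size $k-1$ and negative on $\cY=\cT\setminus\cX$.

Take $\beta_i$ and $\lambda$ from (\ref{relation}), and define
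\begin{align*}
G_{oo}&=M+\lambda, & G_{oi}=G_{io}&=\beta_i, & G_{ii}&=\alpha_i &&(i\in\cX),\\
H_{oo}&=M, & H_{oi}=H_{io}&=-\beta_i, & H_{ii}&=-\alpha_i &&(i\in\cY),
\end{align*}
with all other entries zero. For large $M$, Schur complements show that both matrices are positive semidefinite, with supports $\cX\cup\{o\}$ and $\cY\cup\{o\}$. The left side of (\ref{relation}) equals $\cA(\bG)-\cA(\bH)$, so the measurements agree.

Finally, if the original matrix is real, replacing any two such covariances by their real parts preserves their supports and measurements. \hfill$\square$

\subsection{Proof of Proposition \ref{prop}}

\emph{(a)} It suffices to treat $m=4k-3$, since deleting rows preserves an ambiguity. Take $\cI,\cJ$ of size $k$ with $\cI\cap\cJ=\{o\}$. For generic $\bA$, any $k$ columns are independent, and the $4k-3$ vectors
\begin{equation}\label{basis}
|\ba_o|^2,\qquad \re(\overline{\ba}_o\circ\ba_i),\qquad \im(\overline{\ba}_o\circ\ba_i)\qquad\big(i\in(\cI\cup\cJ)\setminus\{o\}\big)
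\end{equation}
form a basis of $\R^m$. Consider the smooth map
$$([\bx],[\bz])\mapsto\frac{|\bA\bx|^2}{\|\bA\bx\|^2}-\frac{|\bA\bz|^2}{\|\bA\bz\|^2}$$
from the product of the projective spaces of $\C^{\cI}$ and $\C^{\cJ}$ to the zero-sum hyperplane of $\R^m$. Both have real dimension $4k-4$. The domain is a closed manifold, so the map is not onto and has degree zero modulo $2$ \cite{Milnor}.

Since (\ref{basis}) is a basis, the derivative is invertible at the zero $([\be_o],[\be_o])$. There must therefore be another zero. After rescaling, it gives $|\bA\bx|=|\bA\bz|$. The supports differ, since equal supports would both have to be $\{o\}$.

\emph{(b)} The Hermitian matrices supported on $[k]\times[k]$ with $D_{kk}=0$ form a real space of dimension $k^2-1$. The functionals $\bD\mapsto\bu^*\bD\bu$ span its dual. So for generic $\bA$ with $m\le k^2-1$, the map $\cA$ sends this space onto $\R^m$. Hence there is a Hermitian $\bD$ supported on $[k]\times[k]$ with $D_{kk}=1$ and $\cA(\bD)={\bf 0}$. Take $\bH=M\sum_{i<k}\be_i\be_i^*$ and $\bG=\bH+\bD$, with $M$ large.

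\emph{(c)} If $m<2k$, splitting a $2k$-sparse null vector gives an ambiguity. For $m=2k$, let $a_{ri}=R^{ri}$ with $R=(2k)!$. Suppose $|\bA\bx|=|\bA\bz|$, where $\bx,\bz$ are supported in disjoint sets $\cI,\cJ$ of size $k$. Then $\bA\bx+{\bf P}\bA\bz={\bf 0}$ for a diagonal unitary matrix ${\bf P}$.

Expand the determinant of the square matrix with columns $\ba_i$, $i\in\cI$, and ${\bf P}\ba_j$, $j\in\cJ$. The modulus of each of its $(2k)!$ terms is an integer power of $R$ that does not depend on ${\bf P}$. By the rearrangement inequality, the largest power occurs exactly once. That term exceeds the sum of the moduli of all the others. So the determinant is non-zero, and $\bx=\bz={\bf 0}$. \hfill$\square$

\section{Discussion and Conclusion}\label{sec:conc}

We have shown that, for $2\le k\le n$, stable recovery of $k$-sparse magnitudes takes exactly $\min(n,4k-4)$ phaseless measurements. Designing the matrix and giving up all the phases of the signal therefore lowers the count $4k-2$ of \cite{AT,WX} by exactly two, when $n\ge4k-4$ and Lipschitz stability is required. By Proposition \ref{prop}(a), generic matrices cannot achieve this saving.

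The constant $4$ comes from compressing the signal linearly before detecting it. If the powers could be combined directly, as ${\bf y}={\bf V}|\bx|^2$, a real Vandermonde matrix ${\bf V}$ with $2k$ rows would recover them stably. After a linear compression, Theorem \ref{thm:lower} shows that every $C^3$ detector, even one that sees phases, must output at least $4k-4$ real numbers to do so. Intensity measurements attain this bound.

The results have limits. They do not determine the least number of measurements for recovering $\bx$ itself up to global phase. In particular, the real matrix (\ref{matrix}) cannot distinguish $\bx$ from its conjugate. For coherent signals and $k\ge3$, we do not know whether the lower bound survives without a stability assumption, because Theorem \ref{thm:support} uses covariances of rank $k$. We have not optimized the bound on $n$ in that theorem. Nor have we estimated $R$ or $C$ in Theorem \ref{thm:upper}, and it would be interesting to know whether $4k-4$ measurements can be achieved with bounded entries and a stability constant polynomial in $n$ for fixed $k$.

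\end{document}
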